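# A Sharp Stability Horizon for Predictive Mirror Differential Games on Compact Strategy Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Li, and Zhu derive predictive mirror descent from a stochastic differential game with two Fenchel channels. Their derivation assumes a Bregman value ansatz, and their stability certificate lasts at most a time of order $\sigma^{-2}$ at noise level $\sigma$. This letter shows that, for equilibria of the differential game, this horizon cannot be improved. We consider smooth convex games with compact strategy sets, an interior equilibrium, finite regular mirror potentials, constant isotropic noise, and unconstrained controls. In every such game, a player can bound her cost uniformly in the horizon $T$ by sending her realized and predicted strategies to opposite boundary points. Every $\varepsilon$-equilibrium therefore stays in the localization neighborhood with probability only $O(e^{-c\sigma^2T}+\varepsilon)$. Under a local growth condition and a small prediction gain, it exits with probability $O(e^{-c/(\sigma^2T)}+\varepsilon)$, while predictive mirror descent itself stays for an exponentially long time. If the game is also strongly monotone and the geometry is entropic, we characterize the exact value of $\sigma^2T$ beyond which predictive mirror descent ceases to be an asymptotic equilibrium. For one entropic agent with a quadratic cost, all $\sigma^4$-optimal controls end near the *maximizers* of that cost when $\sigma\to0$ and $T\gg\sigma^{-2}\log^2(1/\sigma)$.

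## I. Introduction

Mirror descent lets each player of a game accumulate gradient feedback in a dual space and map the result back to a strategy [2]. The resulting trajectories can cycle around an equilibrium [3]. A standard remedy is to evaluate the gradient at a predicted profile.

Pan, Li, and Zhu [1] propose to obtain this prediction from a variational principle. Their stochastic mirror differential game (SMDG) gives each player a memory state and a second, corrective Fenchel cost. They show that an equilibrium which minimizes the Hamiltonian of a Bregman value ansatz follows a predictive mirror descent (PMD) flow. For that flow, they prove terminal-time bounds and the exit estimate
$$\mathbb P(\tau_r\le T)\le(\mathcal V(Z_0)+bT)/r,$$
where $b$ is at best of order $\sigma^2$.

However, a stable diffusion leaves a fixed neighborhood only after a time exponential in $\sigma^{-2}$. It is therefore natural to ask whether the ansatz can be removed and the certificate extended to much longer horizons. For constant noise on compact strategy sets, the ansatz can be removed, but the horizon cannot then be extended. Noise adds a running cost proportional to the curvature of the mirror map, and the two channels together let a player avoid that cost for a one-time payment.

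Under the standing assumptions of Section II, **we make three contributions**.

1. We construct this deviation in every game (Thm. 1). Under local growth and a small prediction gain, we then show that the stability horizon of approximate equilibria is of order exactly $\sigma^{-2}$ (Thm. 2).
2. For strongly monotone games with entropic geometry and a small prediction gain, we compute the small-noise limit of the equilibrium gap of PMD. It has a sharp threshold in $\sigma^2T$ (Thm. 3).
3. For entropic players, we show that $\sigma^4$-equilibria also lose the terminal-time guarantee, once the horizon exceeds $\sigma^{-2}$ by more than a squared logarithm (Thm. 4).

**Related Works.** Tzen et al. [5] extended the Brezis–Ekeland principle [4] to mirror descent, and Pan, Li, and Zhu [6] extended it to games. Their stochastic verification theorems have one channel and scale the noise covariance by the inverse mirror Hessian, which makes the Itô correction constant. The closest work [1] allows general noise and takes the ansatz as a hypothesis. Our results leave its estimates for the PMD flow intact and describe the equilibria without that hypothesis.

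Noise is known to push regularized learning toward the boundary in zero-sum and null-monotone games, whereas learning concentrates in strongly monotone games [7], [8]. The escape studied here is chosen by the players, and it also occurs under strong monotonicity. We borrow three classical ideas: the quasi-potential [9], fast displacements from singular control [10], and Garsia's passage from conditional increment bounds to exponential tails [11].

## II. Problem Formulation

**Preliminaries and Notation.** For a convex function $h$, we write $h^*$ for its conjugate, $D_h$ for its Bregman divergence, and $\mathcal{FC}_h(y,x)=h(y)+h^*(x)-\langle x,y\rangle$. The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change from line to line. They may depend on the game, the potentials, the design parameters, and the sets in a statement. They never depend on $\sigma$, $T$, $\varepsilon$, or the strategy profile.

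**Convex Game.** There are $N\ge1$ players. Each strategy set $\mathcal Y_i\subset\mathbb R^{n_i}$ is compact and convex with nonempty interior. The cost $\psi_i$ is $C^2$ near $\mathcal Y=\prod_i\mathcal Y_i$ and convex in $y_i$. The pseudo-gradient $\Psi=(\Psi_i)_i=(\nabla_i\psi_i)_i$ is then bounded by some $B$ and $L$-Lipschitz on $\mathcal Y$. We fix an interior Nash equilibrium $y^\star$, so that $\Psi(y^\star)=0$.

**Predictive Mirror Descent.** Each potential $\phi_i:\mathcal Y_i\to\mathbb R$ is continuous and Legendre, with $\phi_i^*\in C^2(\mathbb R^{n_i})$ and $0\prec\nabla^2\phi_i^*\preceq MI$. Put $\phi=\sum_i\phi_i$ and define the *mirror curvature*
$$f_i\triangleq\operatorname{tr}\nabla^2\phi_i^*\in(0,n_iM].$$
A player is *entropic* if $\mathcal Y_i=\{y\in\mathbb R_+^{n_i}:\sum_jy_j\le1\}$ and $\phi_i(y)=\sum_{j=0}^{n_i}y_j\log y_j$, where $y_0=1-\sum_{j\ge1}y_j$.

The state $z=(x,e)$ consists of a dual variable and a memory. With $\hat x=x+e$, the realized and predicted profiles are $y=\nabla\phi^*(x)$ and $\hat y=\nabla\phi^*(\hat x)$. For a memory rate $\alpha>0$ and a prediction gain $\eta>0$, the PMD field of [1] is
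$$g(z)=\big(-\Psi(\hat y),\ -\alpha e-\alpha\eta\Psi(y)\big).$$
It is $C^1$ and globally Lipschitz. It vanishes at $z^\star=(x^\star,0)$, where $x^\star=\nabla\phi(y^\star)$.

**Stochastic Mirror Differential Game.** We use the game of [1] with constant noise level $\sigma\in(0,1]$, started at $Z_0=z^\star$:
$$dX_{i,t}=U_{i,t}\,dt+\sigma\,dW_{i,t},\qquad dE_{i,t}=V_{i,t}\,dt+\sigma\,d\widetilde W_{i,t}.$$
Here $\mathbf W=(W,\widetilde W)$ is a standard Brownian motion. Player $i$ minimizes
$$J_i=\mathbb E\Big[\int_0^Tc_i\,dt+D_{\phi_i^*}(\hat X_{i,T},x_i^\star)\Big],$$
where
$$\begin{aligned}c_i={}&\psi_i(\hat y)+\psi_i^*(-u_i\mid\hat y_{-i})+\langle u_i,y_i^\star\rangle\\&+\alpha\eta\,\mathcal{FC}_{\psi_i(\cdot,y_{-i})}\Big(y_i,-\frac{v_i+\alpha e_i}{\alpha\eta}\Big)-\langle v_i,\hat y_i-y_i^\star\rangle.\end{aligned}\tag{1}$$
As in [1], the partial conjugates of $\psi_i$ are suprema over $\mathcal Y_i$.

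We describe controls by their *offsets* from PMD, $w_i=(a_i,b_i)\triangleq(u_i,v_i)-g_i(z)$. Thus
$$dZ_t=(g(Z_t)+w_t)\,dt+\sigma\,d\mathbf W_t,$$
and PMD is the profile $w=0$. We write $\mathcal L$ for the corresponding controlled generator.

A strategy is a progressively measurable function of the state path such that $\|w_{i,t}\|/(1+\sup_{s\le t}\|Z_s\|)$ is bounded. The bound may depend on the strategy. Every profile has a weak solution that is unique in law [12, Sec. 5.3], and $\sup_{t\le T}\|Z_t\|$ has all moments. By Girsanov's formula, profiles that agree before a stopping time induce the same law up to that time.

The *gap* $\varepsilon_i$ of a profile is the supremum of the reductions in $J_i$ that player $i$ can obtain by deviating alone. A profile is an *$\varepsilon$-equilibrium* if $\max_i\varepsilon_i\le\varepsilon$, and $\varepsilon=0$ is allowed. For $N=1$, such profiles exist for every $\varepsilon>0$. We do not prove existence for general coupled games. Our inequalities can equally be read as lower bounds on the gap of any profile that stays near $z^\star$.

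## III. Equilibrium Mirror Paths and Their Stability Horizon

### A. Cost decomposition and the escape deviation

Let $D_i(y';y)=D_{\psi_i(\cdot,y_{-i})}(y',y_i)$, and define
$$G_i(z,w_i)\triangleq\max_{y'\in\mathcal Y_i}\{\langle a_i,\hat y_i-y'\rangle-D_i(y';\hat y)\}+\max_{y'\in\mathcal Y_i}\{\langle b_i,y_i-y'\rangle-\alpha\eta D_i(y';y)\}.\tag{2}$$
Let $\ell_i(z_i,w_i)$ be the same expression with both $D_i$ terms deleted. Call $k\in\mathbb R^{2n_i}$ *feasible* at $z_i$ if $(\hat y_i,y_i)-k\in\mathcal Y_i\times\mathcal Y_i$. Finally, define the remaining cost
$$R_i(s)\triangleq\int_s^T\big[G_i(Z_t,w_{i,t})+\sigma^2f_i(\hat X_{i,t})\big]dt.$$

**Lemma 1.** *Every profile satisfies $J_i=\mathbb ER_i(0)$. Moreover, $0\le G_i\le\ell_i$, and with $L'=L\max\{1,\alpha\eta\}/2$,*
$$\langle k,w_i\rangle\le G_i+L'\|k\|^2\quad\text{for every feasible }k.\tag{3}$$

*Proof.* The process $D_{\phi_i^*}(\hat X_{i,t},x_i^\star)$ starts at zero and has drift $\langle\hat y_i-y_i^\star,u_i+v_i\rangle+\sigma^2f_i(\hat x_i)$. Adding the inner product to (1) gives
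$$\mathcal{FC}_{\psi_i(\cdot,\hat y_{-i})}(\hat y_i,-u_i)+\alpha\eta\,\mathcal{FC}_{\psi_i(\cdot,y_{-i})}\Big(y_i,-\frac{v_i+\alpha e_i}{\alpha\eta}\Big).$$
Expanding the conjugates turns this into (2). The inequalities follow from $0\le D_i(y';y)\le L\|y'-y_i\|^2/2$. ∎

Lemma 1 of [1] lists a further state term $\alpha\langle e_i,y_i\rangle$. As the computation shows, it does not arise from the stage cost (1).

PMD makes $G_i$ vanish, but it keeps paying $\sigma^2f_i$. To see how this payment can be avoided, call $(p,q)$ an *opposite pair* if, for some $d$, the points $p$ and $q$ are the unique maximizer and the unique minimizer of $\langle d,\cdot\rangle$ on $\mathcal Y_i$. Such pairs exist because the support function is differentiable almost everywhere. For such a pair,
$$\ell_i\big(z_i,(d,-2d)\big)=\langle d,\hat y_i-q\rangle+2\langle d,p-y_i\rangle.\tag{4}$$
This offset sends $y_i$ to $p$ and $\hat y_i$ to $q$, and both terms vanish there. The motion thus drives its own price to zero.

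To record the total price, put $F_p(x)=\mathcal{FC}_{\phi_i}(p,x)$ and define the *toll*
$$\Lambda_i(z_i)\triangleq\inf\Big\{\int_0^1\ell_i\big(z_i+\pi(s),\dot\pi(s)\big)ds+2F_p(x')+F_q(x'+e')\Big\}.\tag{5}$$
The infimum runs over opposite pairs and polygonal paths $\pi$ with $\pi(0)=0$, and $(x',e')=z_i+\pi(1)$. Taking $\pi=0$ shows that $\Lambda_i$ is locally bounded. It depends on neither $T$ nor $\sigma$.

**Lemma 2 (Escape).** *Fix a profile, a stopping time $\zeta\le T$ of the state path, and an event $A\in\mathcal F_\zeta$. Suppose that $Z_{i,\zeta}$ lies in a compact set $K$ on $A$. For every $\delta>0$, player $i$ can change her strategy, only on $A$ and only after $\zeta$, so that*
$$\mathbb E[\mathbf 1_AR_i(\zeta)]\le\mathbb P(A)\sup_K\Lambda_i+\delta.$$

The player traverses $\pi$ quickly, continues far in the direction $(d,-2d)$, and then holds her memory there. Appendix A shows that the holding cost can be made arbitrarily small, however the other players react.

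Comparing an $\varepsilon$-equilibrium with this deviation gives
$$\mathbb E[\mathbf 1_AR_i(\zeta)]\le\mathbb P(A)\sup_K\Lambda_i+\varepsilon.\tag{6}$$
Comparing it with a switch to $w_i=0$ gives, for every $A\in\mathcal F_\zeta$,
$$\mathbb E[\mathbf 1_AR_i(\zeta)]\le n_iM\sigma^2\,\mathbb E[\mathbf 1_A(T-\zeta)]+\varepsilon.\tag{7}$$

The curvature cost involves only the predicted strategy. The next lemma transfers its effect to the realized one.

**Lemma 3.** *There are constants $e_0,C$ with the following property. Let $\zeta\le\zeta'\le T$ be stopping times and let $s\in(0,1]$. Suppose that on $[\zeta,\zeta')$ the ball of radius $s$ about $Y_{i,t}$ lies in $\mathcal Y_i$, and that $f_i(X_{i,t}+e)\ge s$ whenever $\|e\|\le e_0$. Then*
$$\mathbb E(\zeta'-\zeta)\le C\Big(1+\mathbb E\|E_{i,\zeta}\|+\frac{\mathbb ER_i(\zeta)}{s\sigma^2}\Big).$$

*Proof.* By (3), $\|b_i\|\le G_i/s+L'$ on this interval. Put $C_1=\alpha+\alpha\eta B+L'+n_i$ and $e_0=2C_1/\alpha$. Then
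$$\mathcal L\sqrt{1+\|e_i\|^2}\le-\alpha\|e_i\|+C_1+\frac{G_i}s\le-C_1+\frac{2C_1f_i(\hat x_i)+G_i}s.$$
For the second inequality, treat $\|e_i\|\le e_0$ and $\|e_i\|>e_0$ separately. Now apply Itô's formula between $\zeta$ and $\zeta'$. ∎

**Theorem 1.** *In every $\varepsilon$-equilibrium, for every player $i$ and opposite pair $(p,q)$,*
$$\sigma^2\,\mathbb E\int_0^Tf_i(\hat X_{i,t})dt\le J_i\le2D_{\phi_i}(p,y_i^\star)+D_{\phi_i}(q,y_i^\star)+\varepsilon.\tag{8}$$
*Let $\mathcal C\subset\operatorname{int}\mathcal Y_i$ be compact, and let $\tau_{\mathcal C}$ be the exit time of $Y_i$ from $\mathcal C$. Then, for all $T$,*
$$\mathbb E\int_0^T\mathbf 1_{\{\hat Y_{i,t}\in\mathcal C\}}dt+\mathbb E[\tau_{\mathcal C}\wedge T]\le\frac{C(1+\varepsilon)}{\sigma^2}.\tag{9}$$

*Proof.* Use (6) with $\zeta=0$ and $K=\{z_i^\star\}$, and take $\pi=0$ in (5). Since $F_p(x_i^\star)=D_{\phi_i}(p,y_i^\star)$, this gives (8). The function $f_i$ has a positive minimum on $\nabla\phi_i(\mathcal C)$, which bounds the first term of (9). Lemma 3 with $\zeta=0$ bounds the second. ∎

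### B. Local stability assumptions and exit times

We use the energy of [1] with weight $\kappa=M/(\alpha\eta)$:
$$\mathcal V(z)=D_{\phi^*}(x,x^\star)+\frac\kappa2\|e\|^2.$$
Fix $r>0$, and let $\mathcal K_r=\{\mathcal V\le r\}$ and $\tau_r=\inf\{t:\mathcal V(Z_t)\ge r\}$. The set $\mathcal K_r$ is compact because $y^\star$ is interior. On it, $\mathcal V$ is comparable to
$$Q(z)\triangleq\|y-y^\star\|^2+\|e\|^2.$$

**Assumption 1 (Local growth and small gain).** For some $\mu>0$, we have $\eta\le\mu/(4L^2M)$, and on $\mathcal K_r$,
$$\langle\Psi(y),y-y^\star\rangle\ge\mu\|y-y^\star\|^2.\tag{10}$$

Up to its constant, (10) is the Bregman growth condition of [1].

**Lemma 4 (Drift with offsets).** *Let $\eta\le\mu/(4L^2M)$ and fix compact sets $K_i$. Suppose that (10) holds at $z$, and that $z_i\in K_i$ for each player with $w_i\neq0$. Then, for $\sigma\in[0,1]$,*
$$\mathcal L\mathcal V\le-cQ+C\Big(\sigma^2+\sum_iG_i\Big).\tag{11}$$

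*Proof.* We have $\|\hat y-y\|\le M\|e\|$ and $\|\Psi(y)\|\le L\|y-y^\star\|$. Hence
$$\begin{aligned}\langle\nabla\mathcal V,g\rangle&\le-\mu\|y-y^\star\|^2+2LM\|y-y^\star\|\|e\|-\frac M\eta\|e\|^2\\&\le-\frac\mu2\|y-y^\star\|^2-\frac M{2\eta}\|e\|^2.\end{aligned}$$
For small $\gamma>0$, the vector $\gamma\nabla_{z_i}\mathcal V$ is feasible throughout $K_i$. By (3),
$$\langle\nabla_{z_i}\mathcal V,w_i\rangle\le G_i/\gamma+L'\gamma\|\nabla_{z_i}\mathcal V\|^2.$$
Since $\|\nabla\mathcal V\|^2\le CQ$, the last term is absorbed when $\gamma$ is small. The Itô term is at most $C\sigma^2$. ∎

**Theorem 2 (Sharp horizon).** *Every $\varepsilon$-equilibrium satisfies*
$$\mathbb P(\tau_r>T)\le C\big(e^{-c\sigma^2T}+\varepsilon\big).\tag{12}$$
*Under Assumption 1, it also satisfies*
$$\mathbb P(\tau_r\le T)\le C\big(e^{-c/(\sigma^2T)}+\varepsilon\big),\qquad\mathbb E[\mathcal V(Z_T)\mathbf 1_{\{\tau_r>T\}}]\le C(\sigma^2+\varepsilon).\tag{13}$$
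*Under the same assumption, the PMD profile satisfies*
$$\mathbb P(\tau_r\le T)\le C(1+T)e^{-c/\sigma^2}.\tag{14}$$

*Proof.* We use the following fact twice. Let $\xi\ge0$ be a random variable and let $H(s)=\mathbb E(\xi-s)^+$. If $H(s)\le\beta\,\mathbb P(\xi\ge s)+\varepsilon'$ for all $s\ge0$, then
$$H(s)\le\beta e^{-s/\beta}+\varepsilon'.\tag{15}$$
Indeed, $H'(s)=-\mathbb P(\xi\ge s)$ almost everywhere, so $e^{s/\beta}(H(s)-\varepsilon')$ is nonincreasing.

For (12), choose positive constants with $\Lambda_1(z_1)\le\bar\Lambda$ and $f_1(\hat x_1)\ge\underline f$ on $\mathcal K_r$. Apply (6) with $\zeta=s\le T$ and $A=\{\tau_r>s\}$. This gives (15) for
$$\xi=\tau_r\wedge T,\qquad\beta=\frac{\bar\Lambda}{\sigma^2\underline f},\qquad\varepsilon'=\frac{\varepsilon}{\sigma^2\underline f}.$$
If $T\ge\beta$, then $\mathbb P(\tau_r>T)\le H(T-\beta)/\beta\le e^{1-T/\beta}+\varepsilon/\bar\Lambda$. For $T<\beta$, the final bound is trivial.

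For the first part of (13), take $\xi=\int_0^TG_i\,dt$. Apply (7) on $A=\{\xi\ge s\}$ at the first time the running integral reaches $s$. This gives (15) with $\beta=n_iM\sigma^2T$ and $\varepsilon'=\varepsilon$. Therefore
$$\mathbb P(\xi\ge2s)\le(\beta e^{-s/\beta}+\varepsilon)/s.\tag{16}$$
We may assume that $\sigma^2T$ is below a small constant, since otherwise the claim holds for large $C$. By (11), exit then requires one of two events. Either some $\int_0^TG_i\,dt$ exceeds a fixed positive constant, or the stopped martingale part of $\mathcal V(Z)$ reaches $r/3$. The first event is bounded by (16). The martingale has quadratic variation at most $C\sigma^2T$, so the second has probability at most $e^{-c/(\sigma^2T)}$.

Next choose $\lambda>0$ such that the term $cQ$ in (11) is at least $\lambda\mathcal V$ on $\mathcal K_r$. Itô's formula for the stopped process $e^{\lambda t}\mathcal V(Z_t)$ and Fubini's theorem give
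$$\mathbb E[\mathcal V(Z_T)\mathbf 1_{\{\tau_r>T\}}]\le C\sigma^2+C\sum_i\int_0^\infty\lambda e^{-\lambda s}\,\mathbb ER_i\big((T-s)^+\big)ds.$$
By (7), each expectation on the right is at most $C\sigma^2s+\varepsilon$. This completes (13).

Estimate (14) is standard. For $w=0$ and small fixed $\gamma$, the function $\Phi=\exp(\gamma\mathcal V/\sigma^2)$ satisfies
$$\mathcal L\Phi\le\gamma\Phi\Big(C-\frac{\lambda\mathcal V}{2\sigma^2}\Big)\le C\quad\text{on }\mathcal K_r.$$
Hence $e^{\gamma r/\sigma^2}\mathbb P(\tau_r\le T)\le1+CT$. ∎

Under Assumption 1 and as $\varepsilon\to0$, the exit probability thus tends to zero when $\sigma^2T\to0$ and to one when $\sigma^2T\to\infty$. A localized terminal bound of the kind proved in [1] holds without the ansatz. On long horizons, however, it concerns an event of vanishing probability.

### C. Critical horizon and terminal error

In entropic geometry, the toll decays quickly as the state moves outward. For a dual vector $x$, set $x_0=0$ and $\|x\|_{\rm sp}=\max_{j\ge0}x_j-\min_{j\ge0}x_j$. Define the norm
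$$\rho(z_i)=\max\{\|x_i\|_{\rm sp},\ \|e_i\|_{\rm sp}/2\}.$$

**Lemma 5.** *For an entropic player, $\Lambda_i(z_i)\le4(1+\rho(z_i))\exp(-\rho(z_i))$.*

*Proof.* Drop the player index. Let $\mathbf 1_j$ be the dual vector that raises score $j$ by one relative to all others. Under $\ell$, motion in the direction $(\mathbf 1_l,0)$ costs $\hat y_l$ per unit, and motion in the direction $(0,\mathbf 1_j)$ costs $y_j$.

For $j\ne l$, put $s_1=x_l-x_j$ and $s_2=\hat x_j-\hat x_l$. Then $y_j\le e^{-s_1}$ and $\hat y_l\le e^{-s_2}$. Along the ray with direction $(\mathbf 1_l,2\cdot\mathbf 1_j)$, both $s_1$ and $s_2$ increase at unit speed. The vertices $l$ and $j$ form an opposite pair, and the terminal terms of (5), namely $-2\log y_l-\log\hat y_j$, tend to zero. Thus
$$\Lambda\le2e^{-s_1}+e^{-s_2}.$$

We apply this bound after one preliminary move. Write $\rho$ for the initial value of the norm.

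- If $\rho=\|x\|_{\rm sp}$, choose $j,l$ with $s_1=\rho$. Then $s_2\ge-3\rho$. Moving by $(0,4\rho\mathbf 1_j)$ costs at most $4\rho e^{-\rho}$ and leaves $s_1,s_2\ge\rho$.
- Otherwise choose $j,l$ with $e_j-e_l=2\rho$. Then $s_1+s_2=2\rho$ and $s_1\le\rho$. Moving by $((\rho-s_1)\mathbf 1_l,0)$ costs at most $e^{-\rho}$ and leaves $s_1=s_2=\rho$.

In both cases the remaining toll is at most $3e^{-\rho}$. ∎

The cheapest escape may exploit the field $g$ and the other players' responses. Consider the noiseless system
$$\dot z=g(z)+w,\qquad z(0)=z^\star,\qquad w_{-i}=0,$$
with $w_i$ bounded and measurable. Let $I_i(m)$ be the infimum of $\int_0^tG_i(z,w_i)\,ds$ over all $t$ and all such paths with $\rho(z_i(t))\ge m$. The *escape action* is the increasing limit $I_i=\lim_{m\to\infty}I_i(m)$.

**Theorem 3 (Critical horizon).** *Suppose that $\Psi$ is $\mu$-strongly monotone on $\mathcal Y$, that $\eta\le\mu/(4L^2M)$, and that player $i$ is entropic. Then $0<I_i\le\Lambda_i(z_i^\star)$. If $\sigma\to0$ and $\sigma^2T\to\theta\in[0,\infty)$, the gap of the PMD profile satisfies*
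$$\varepsilon_i\longrightarrow\big(\theta f_i(x_i^\star)-I_i\big)^+.$$
*In particular, if all players are entropic, PMD is an $o(1)$-equilibrium if and only if*
$$\theta\le\theta_c\triangleq\min_i\frac{I_i}{f_i(x_i^\star)}.$$

The proof is in Appendix B. Its main step shows that a player cannot use the noise to reduce the escape action, even when she may wait for a time of order $\sigma^{-2}$.

An escaping path could still return before time $T$. The next theorem excludes this, and it needs no stability assumption.

**Theorem 4 (Terminal state).** *Let player $i$ be entropic, let $\sigma\le1/2$, and consider any $\sigma^4$-equilibrium. For every compact $K\subset\mathbb R^{2n_i}$,*
$$\mathbb P(Z_{i,T}\in K)\le C\Big(\sigma+\frac{\log^2(1/\sigma)}{\sigma^2T}\Big).\tag{17}$$
*Hence $\mathcal V(Z_T)\to\infty$ in probability when $\sigma\to0$ and $\sigma^2T/\log^2(1/\sigma)\to\infty$. Suppose in addition that $n_i=1$ and*
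$$\alpha>\max_{y_{-i}}\max\{\Psi_i(0,y_{-i}),\,-\Psi_i(1,y_{-i})\}.\tag{18}$$
*Then the realized last iterate becomes pure in the same limit: $Y_{i,T}(1-Y_{i,T})\to0$ in probability.*

The proof is in Appendix C.

**Remark 1 (The second channel is responsible).** Delete the memory and the second line of (1), and keep the same noise in $X$. Let the game be $\mu$-strongly monotone. Only the first maximum in (2) remains, with $\hat y=y$. The test point $y'=y_i-(\mu/L)(y_i-y_i^\star)$ belongs to $\mathcal Y_i$ at every state, so
$$\langle a_i,y_i-y_i^\star\rangle\le\frac L\mu G_i+\frac\mu2\|y_i-y_i^\star\|^2.$$
Itô's formula for $D_{\phi^*}(X_t,x^\star)$, together with (7), then shows that every $\varepsilon$-equilibrium satisfies
$$\frac1T\,\mathbb E\int_0^T\|\hat Y_t-y^\star\|^2dt\le C\Big(\sigma^2+\frac\varepsilon T\Big)\quad\text{for all }T.$$
With two channels, (9) bounds the same average away from zero once $\sigma^2T/(1+\varepsilon)$ is large.

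### D. Two illustrations

Take one entropic agent on $[0,1]$ with $\psi(y)=\frac12(y-\frac12)^2$, any $\alpha>0$, and $\eta\le1$. Here $\mu=L=1$ and $M=f(x^\star)=1/4$, and (18) holds. Theorem 3 gives $0<\theta_c\le12\log2$.

Now let $T=\sigma^{-3}$ and $\sigma\to0$. By (14), PMD stays near the minimizer $1/2$ with probability tending to one. Controls that are $\sigma^4$-optimal for the design exist. By Theorem 4, their last iterates approach $\{0,1\}$, the set of maximizers of $\psi$.

The biased matching-pennies game used in [1] has $y^\star=(9/11,9/11)$ and $|\Psi_i|\le9$. For every horizon, (8) gives
$$\sigma^2\,\mathbb E\int_0^T\hat Y_{i,t}(1-\hat Y_{i,t})dt\le2\log\tfrac{11}9+\log\tfrac{11}2+\varepsilon<2.11+\varepsilon.$$
Condition (18) holds for both players when $\alpha>9$.

## IV. Conclusion

On compact strategy sets with constant noise, the corrective Fenchel channel lets a player replace a running curvature cost by a bounded toll. Under local growth and a small prediction gain, this makes $\sigma^{-2}$ the exact order of the stability horizon for approximate equilibria. The order obtained in [1] is therefore optimal for the differential game, although it is exponentially conservative for the PMD flow.

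Lemma 1 also identifies a repair. Subtracting $\sigma^2f_i(\hat x_i)$ from the stage cost makes PMD an exact equilibrium on every horizon, but requires the designer to know the noise level. For the unmodified design, we leave open the existence of approximate equilibria of general coupled games beyond the critical horizon, and whether the logarithm in (17) is needed.

## References

[1] Y. Pan, T. Li, and Q. Zhu, "A unified variational design of predictive mirror descent in convex games under stochastic feedback," arXiv:2606.01729, 2026.

[2] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[3] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," in *Proc. SODA*, 2018.

[4] H. Brezis and I. Ekeland, "Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps," *C. R. Acad. Sci. Paris Sér. A*, vol. 282, pp. 971–974, 1976.

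[5] B. Tzen, A. Raj, M. Raginsky, and F. Bach, "Variational principles for mirror descent and mirror Langevin dynamics," arXiv:2303.09532, 2023.

[6] Y. Pan, T. Li, and Q. Zhu, "On the variational interpretation of mirror play in monotone games," arXiv:2403.15636, 2024.

[7] P.-L. Cauvin, D. Legacci, and P. Mertikopoulos, "The impact of uncertainty on regularized learning in games," arXiv:2506.13286, 2025.

[8] K. Lotidis, P. Mertikopoulos, N. Bambos, and J. Blanchet, "Multi-agent learning under uncertainty: Recurrence vs. concentration," arXiv:2512.08132, 2025.

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[10] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, 2006.

[11] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[12] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

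## Appendix

### A. Proof for Lemma 2

For fixed $(\pi,p,q)$, the expression $\Gamma(z_i)$ inside the infimum (5) is continuous in $z_i$. By compactness, $K$ splits into finitely many Borel pieces, each with a choice satisfying $\Gamma\le\sup_K\Lambda_i+\delta/2$. We partition $A$ accordingly and treat one piece. Let $d$ be a direction defining its pair $(p,q)$.

Measure time from $\zeta$, and truncate the construction at the horizon. Put
$$\omega_t=t+\sup_{s\le t}\|\mathbf W_{\zeta+s}-\mathbf W_\zeta\|.$$
This process is independent of $\mathcal F_\zeta$ and has all moments. In this proof, $C'$ may depend on $T$, $K$, and $\pi$. It does not depend on the opponents' strategies or on the parameters $S,h>0$ below. The constant $C_S'$ may also depend on $S$ and $d$.

*The deviation.* Append the displacement $S(d,-2d)$ to $\pi$, and parametrize the resulting polygon $\pi_S$ by $[0,1]$. Along the appended segment, (4) equals
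$$-\frac{d}{ds}\big[2F_p(x'+sd)+F_q(x'+e'-sd)\big].$$
Fenchel couplings are nonnegative, so the $\ell_i$-length of $z_i+\pi_S$ is at most $\Gamma(z_i)$. With $P_t=(P^x_t,P^e_t)=\pi_S(t/h)$, use the bounded offset
$$w_{i,t}=\begin{cases}\dot P_t+(0,\alpha P_t^e),&t\le h,\\(0,-2\alpha Sd),&t>h.\end{cases}$$

Define $\xi_t=Z_{i,\zeta+t}-P_t$ in the first phase and $\xi_t=Z_{i,\zeta+t}-S(d,-2d)$ in the second. Within each phase,
$$d\xi^x=-\Psi_i(\hat Y)dt+\sigma dW_i,\qquad d\xi^e=\big(-\alpha\xi^e-\alpha\eta\Psi_i(Y)\big)dt+\sigma d\widetilde W_i.$$
At time $h$, the process $\xi$ jumps by $\pi(1)$. The opponents enter only through the bounded function $\Psi_i$. Gronwall's inequality therefore gives
$$\|\xi_t-Z_{i,\zeta}\|\le C'\omega_t\quad(t\le h),\qquad\|\xi_t\|\le\Omega\triangleq C'(1+\omega_T)\quad(t>h).$$

*First phase.* The function $\ell_i$ is positively homogeneous and subadditive in $w_i$. It is $C\|w_i\|$-Lipschitz in $z_i$. Since $G_i\le\ell_i$ and $f_i$ is bounded, this phase contributes at most $\Gamma(Z_{i,\zeta})+C_S'\omega_h$ to $R_i(\zeta)$.

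*Second phase.* We have
$$F_p(x+Sd)=\max_{y\in\mathcal Y_i}\{\langle x,y-p\rangle-S\langle d,p-y\rangle+\phi_i(p)-\phi_i(y)\}.$$
As $S\to\infty$, the maximizers tend to $p$, so this quantity decreases to zero. The same holds for $F_q(x-Sd)$. By Dini's theorem,
$$\chi_S\triangleq\sup_{\|x\|\le2\Omega}\big[F_p(x+Sd/2)+F_q(x-Sd)\big]\downarrow0.$$
Also $\chi_S\le C(1+\Omega)$.

Since $X_i=\xi^x+Sd$ and $\nabla F_p(X_i)=Y_i-p$, convexity and nonnegativity of $F_p$ give
$$G_i\le2\alpha S\langle d,p-Y_i\rangle\le4\alpha F_p(\xi^x+Sd/2)\le4\alpha\chi_S.$$

It remains to bound the curvature cost. The process $\hat X_i=\xi^x+\xi^e-Sd$ has drift bounded by $C(1+\Omega)$. Because $F_q$ is nonnegative with an $M$-Lipschitz gradient,
$$\|\nabla F_q(\hat X_i)\|^2\le2MF_q(\hat X_i)\le2M\chi_S.$$
The Itô term of $F_q(\hat X_i)$ is exactly $\sigma^2f_i(\hat X_i)$. By Itô's formula, the expected curvature cost of this phase on $A$ is at most
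$$\mathbb P(A)\,\mathbb E\big[\chi_S+C'(1+\Omega)\sqrt{\chi_S}\big].$$

Both second-phase costs tend to zero by dominated convergence, uniformly in $h$. Choose $S$ large, and then choose $h$ so that $C_S'\mathbb E\omega_h$ is small. Summing over the pieces of $A$ proves the lemma. ∎

### B. Proof for Theorem 3

Write $f^\star=f_i(x_i^\star)$ and keep $w_{-i}=0$. We show that PMD costs $\theta f^\star+o(1)$ and that
$$\inf_{w_i}J_i\longrightarrow\min\{\theta f^\star,I_i\}.\tag{19}$$
For small $\sigma$, PMD costs at most $n_iM(\theta+1)$. It suffices to consider strategies satisfying this bound, and all $o(1)$ terms in Steps 1–3 are uniform over them.

Fix $m>\rho(z_i^\star)+1$. Constants may now depend on $m$ and $\theta$. Let $\zeta$ be the first time that $\rho(Z_i)=m$, capped at $T$, and let $A$ be the event that this level is reached. Inequality (10) holds everywhere, so Lemma 4 gives
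$$\mathbb E\int_0^\zeta Q(Z_t)dt\le C.\tag{20}$$

*Step 1: the cost of staying.* For every $\delta>0$, we have $|f_i(\hat x_i)-f^\star|\le\delta+C_\delta Q(z)$. By (20),
$$\sigma^2\,\mathbb E\int_0^\zeta|f_i(\hat X_{i,t})-f^\star|dt\to0.$$
The expected curvature cost is therefore at least $\theta f^\star(1-\mathbb P(A))-o(1)$. For PMD, (14) with small $r$ gives $\mathbb P(A)\to0$. Since $f_i$ is bounded, the cost of PMD tends to $\theta f^\star$.

*Step 2: removing the noise.* Let $z_t$ solve $\dot z=g(z)+w_t$ from $z^\star$, using the realized offsets, and put $\Delta=Z-z$. Then
$$d\Delta=(g(Z)-g(Z-\Delta))dt+\sigma d\mathbf W.$$
By Lemma 4, $z^\star$ is locally exponentially stable for $g$, so $Dg(z^\star)$ is Hurwitz. Choose an inner product $\langle\cdot,\cdot\rangle_*$ in which this matrix is strictly dissipative. There is $\delta_0>0$ such that
$$\langle\Delta,g(Z)-g(Z-\Delta)\rangle_*\le(-c+CQ(Z))\|\Delta\|_*^2\quad\text{when }\|\Delta\|_*\le\delta_0.$$
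For $Z$ near $z^\star$, this follows from continuity of $Dg$. Elsewhere, $Q$ is bounded away from zero and $g$ is Lipschitz.

In this range, the drift of $\|\Delta\|_*^4$ is at most
$$4(-c+CQ)\|\Delta\|_*^4+C\sigma^2\|\Delta\|_*^2\le C_2Q\|\Delta\|_*^4+C\sigma^4.$$
Thus $\exp(-C_2\int_0^tQ)\|\Delta_t\|_*^4$ has drift at most $C\sigma^4$. Stop it at $\zeta$ or when $\|\Delta\|_*$ reaches $\delta\le\delta_0$. Together with (20), this gives, for every $\Theta>0$,
$$\mathbb P\Big(\sup_{t\le\zeta}\|\Delta_t\|_*\ge\delta\Big)\le\frac C\Theta+\frac{Ce^{C_2\Theta}\sigma^4T}{\delta^4}.$$
Let $\sigma\to0$ and then $\Theta\to\infty$. It follows that $\sup_{t\le\zeta}\|\Delta_t\|\to0$ in probability.

*Step 3: the cost of leaving.* Fix $\gamma\in(0,1)$. We claim that, for small $\delta$,
$$G_i(Z,w_i)\ge(1-\gamma)G_i(z,w_i)\tag{21}$$
for all $w_i$, whenever $\rho(Z_i)\le m$ and $\|Z-z\|\le\delta$.

Write (2) as $\max_{k\in\mathcal D(z)}\{\langle k,w_i\rangle-H_z(k)\}$, where $\mathcal D(z)$ is the set of feasible vectors. The convex set $\mathcal D(Z)$ contains a ball of fixed radius about zero, and $\mathcal D(z)$ is a translate of it by $O(\delta)$. Hence $(1-\gamma)\mathcal D(z)\subset\mathcal D(Z)\cap\mathcal D(z)$ for small $\delta$.

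Strong monotonicity makes $H_z$ uniformly strongly convex, and $H_z(0)=0$. For $k\in\mathcal D(z)$, this gives
$$H_z((1-\gamma)k)\le(1-\gamma)H_z(k)-c\gamma(1-\gamma)\|k\|^2.$$
By Taylor's formula and uniform continuity of $\nabla^2\psi_i$, replacing $H_z$ by $H_Z$ on the left changes it by at most $o(1)\|k\|^2$ as $\delta\to0$. So $H_Z((1-\gamma)k)\le(1-\gamma)H_z(k)$ for small $\delta$, which proves (21).

On $A$, apart from an event of probability $o(1)$, Step 2 shows that (21) holds up to $\zeta$ and that $\rho(z_{i,\zeta})\ge m-1$. Each realized offset path is bounded, so it is allowed in the definition of $I_i(m-1)$. Therefore
$$J_i\ge(1-\gamma)I_i(m-1)\,\mathbb P(A)+\theta f^\star(1-\mathbb P(A))-o(1).$$
Letting $\sigma\to0$, $\gamma\to0$, and $m\to\infty$, in that order, proves the lower bound in (19).

*Step 4: attaining the bound.* PMD attains $\theta f^\star$, so we may assume $\theta>0$, in which case $T\to\infty$. Choose a noiseless offset that reaches $\rho=m$ at a time $t_1$ with action at most $I_i(m)+\delta$, and use it on $[0,t_1]$. By Gronwall's inequality, the noisy path converges to the noiseless one on this interval, and its expected cost converges to that action.

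If $|\rho(Z_{i,t_1})-m|\le1$, continue with the deviation of Lemma 2. By Lemma 5, this adds at most $4me^{1-m}+\delta$. Otherwise continue with PMD, which adds $o(1)$ in expectation. Letting $\sigma\to0$, $m\to\infty$, and $\delta\to0$ completes (19).

Finally, Lemma 2 gives $\inf_{w_i}J_i\le\Lambda_i(z_i^\star)$. Taking $\theta$ large in (19) yields $I_i\le\Lambda_i(z_i^\star)$. Lemma 4 with $\sigma=0$ gives $\mathcal V(z_t)\le C\int_0^tG_i\,ds$ until $\rho$ reaches $m$. Since $\mathcal V$ is bounded away from zero at that level, $I_i>0$. ∎

### C. Proof for Theorem 4

*Step 1: reaching a state with a small toll.* Fix an integer $m_0>\rho(z_i^\star)$. For $m\ge m_0$, let $\zeta_m$ be the first time that $\rho(Z_i)=m$, capped at $T$. By (6) and Lemma 5,
$$\mathbb ER_i(\zeta_m)\le4(1+m)e^{-m}+\sigma^4.$$
Before $\zeta_{m+1}$, every action of player $i$ has probability at least $e^{-m-1}/(n_i+1)$ under $Y_i$. A bounded dual shift changes these probabilities by bounded factors, and $f_i$ is at least half the smallest of them. Lemma 3 therefore applies with $s=ce^{-m}$. Since $\|E_{i,\zeta_m}\|\le Cm$,
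$$\mathbb E(\zeta_{m+1}-\zeta_m)\le C\sigma^{-2}(m+\sigma^4e^m).$$
Similarly, Lemma 3 and (8) give $\mathbb E\zeta_{m_0}\le C\sigma^{-2}$. Summing up to $\bar m=m_0+\lceil4\log(1/\sigma)\rceil$ yields
$$\mathbb E\zeta_{\bar m}\le C\sigma^{-2}\log^2(1/\sigma),\qquad\mathbb ER_i(\zeta_{\bar m})\le C\sigma^3.\tag{22}$$

*Step 2: the cost of returning.* We may assume $T\ge2$. Take a smooth, compactly supported $\chi\ge0$ that equals one on $K$. On its support, $f_i(\hat x_i)\ge c$, and (3) gives $\|w_i\|\le C(1+G_i)$. Hence, everywhere,
$$\chi+|\mathcal L\chi|\le C(f_i+G_i).$$
Apply Itô's formula to $(t-T+1)\chi(Z_{i,t})$ on $[T-1,T]$, on the event $\{\zeta_{\bar m}\le T-1\}$. This gives
$$\mathbb P(\zeta_{\bar m}\le T-1,\ Z_{i,T}\in K)\le C\sigma^{-2}\,\mathbb ER_i(\zeta_{\bar m})\le C\sigma.$$
Markov's inequality and (22) bound $\mathbb P(\zeta_{\bar m}>T-1)$, and (17) follows.

*Step 3: the realized strategy.* Let $n_i=1$, assume (18), and drop the index from player $i$'s coordinates. We must exclude the possibility that $Y_T$ stays interior while $E_T$ diverges.

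On the region $\{ye\ge K_0\}$, where $K_0\ge1$, consider $\Phi(x,e)=\log y+\log e$. This function is concave, with gradient $(1-y,1/e)$. In the region,
$$\frac{\hat y}{1-\hat y}=\frac{y\exp(e)}{1-y}\ge K_0,\qquad\frac1e\le\frac y{K_0}.$$
Let $\alpha_0$ be the right side of (18). For large $K_0$,
$$\langle\nabla\Phi,g_i\rangle\le\max\{\alpha_0,0\}-\alpha+\frac{L+\alpha\eta B}{K_0}<0.$$
The vector $\gamma\nabla\Phi$ is feasible for $0<\gamma\le1/2$. By (3), $\langle\nabla\Phi,w_i\rangle\le G_i/\gamma+2L'\gamma$. Taking $\gamma$ small and using concavity gives $\mathcal L\Phi\le-c+CG_i$ in the region.

Extend $\Phi$ to the plane as a smooth function of $ye$ that is constant for $ye\le1/2$. Its gradient is bounded, so the martingale part $\mathcal M$ of $\Phi(X_t,E_t)$ satisfies $d\langle\mathcal M\rangle_t\le C\,dt$. Initially $Y_0E_0=0$. On $\{Y_TE_T>K_0\}$, integrating from the last time at which $YE=K_0$ gives
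$$\log\frac{Y_TE_T}{K_0}\le C\int_0^TG_i\,dt+\sup_{s\le T}\big[\mathcal M_T-\mathcal M_s-c(T-s)\big].$$

The first term has bounded expectation by (8). For the second, split the range of $T-s$ into unit intervals and use the fourth-moment Burkholder–Davis–Gundy inequality. The supremum exceeds $u\ge1$ with probability at most
$$\sum_{j\ge0}\frac{C(j+1)^2}{(u+cj)^4}\le\frac Cu.$$
Thus $Y_TE_T^+$ is bounded in probability, uniformly in $\sigma$, $T$, and the equilibrium. Exchanging the two actions gives the same conclusion for $(1-Y_T)E_T^-$.

Fix $\delta>0$. It follows that $\mathbb P(Y_T\in[\delta,1-\delta],\ |E_T|>u)\to0$ uniformly as $u\to\infty$. For fixed $u$, (17) shows that $\mathbb P(Y_T\in[\delta,1-\delta],\ |E_T|\le u)\to0$ in the stated limit. Hence $\mathbb P(Y_T\in[\delta,1-\delta])\to0$. ∎
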